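\documentclass[10pt,journal,compsoc]{IEEEtran}

\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\Exp}[1]{\mathbb{E}\left[ #1 \right]}
\newcommand{\Ek}[1]{\mathbb{E}_k\left[ #1 \right]}
\newcommand{\Prob}[1]{\mathrm{Pr}\left[ #1 \right]}
\newcommand{\lee}{\leq_{\mathrm{e}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Short Proof of Spectral Concentration for \\ Subgraph Generated Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
In a subgraph generated model (SUGM), a network on $n$ nodes is assembled from independently sampled subgraphs with at most $M$ nodes each. Xu and Parise proved that its adjacency matrix concentrates in spectral norm, using a matrix Efron--Stein inequality for the unweighted model, in which repeated links are merged. We give a short proof, common to the weighted and unweighted models, based on a telescoping product and the Golden--Thompson inequality. If the maximum expected degree $\Delta$ is at least $\frac49\ln(2n/\epsilon)$, then with probability at least $1-\epsilon$ the adjacency matrix lies within $M\sqrt{\Delta\ln(2n/\epsilon)}$ of its mean. No comparison between weighted and unweighted degrees is assumed. Under the hypotheses of Xu and Parise we recover both of their bounds, with smaller constants, and their convergence result for centrality measures.
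\end{abstract}
}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}\label{sec:intro}}

A planner who wants to identify the influential agents of a large social or economic network may know the statistical law of the network without being able to observe its links. The natural substitute for the realized adjacency matrix is then its expectation, and the quality of this substitute is measured by the spectral norm of their difference. When links are formed independently and the maximum expected degree $\Delta$ is at least logarithmic in the number of nodes $n$, this norm is $O(\sqrt{\Delta\ln n})$ with high probability \cite{oliveira2009,chung2011}.

Links in social networks, however, tend to be formed in groups. The \textit{subgraph generated model (SUGM)} of Chandrasekhar and Jackson \cite{cj} accounts for this by sampling whole subgraphs, such as triangles or cliques, and superimposing them. In the \textit{weighted} SUGM a link is counted once for each sampled subgraph that contains it. In the \textit{unweighted} SUGM it is counted at most once.

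Xu and Parise \cite{xp} extended the $O(\sqrt{\Delta\ln n})$ bound to both models, for subgraphs of bounded size. The weighted adjacency matrix is a sum of independent matrices, so the matrix Bernstein inequality applies to it. Their main result, \cite[Prop.~3.5]{xp}, concerns the unweighted matrix, which is not such a sum, and assumes that the two models have comparable maximum expected degrees. Its proof starts from the exponential matrix Efron--Stein inequality \cite{pmt}, which leaves a random variance proxy to be controlled. That proxy is compared with its weighted counterpart. The moment generating function of the latter is then bounded in a second concentration argument, which uses a consequence of Lieb's concavity theorem \cite{tropp2012} together with the operator concavity and monotonicity of the logarithm.

\subsection{Contributions}

Our first contribution is a proof that needs none of these tools. A link is absent from the unweighted network exactly when every subgraph containing it is absent, so each entry of the adjacency matrix is one minus a product. Telescoping this product writes the centered matrix as a sum of centered Bernoulli variables times nonnegative matrices. The same identity, evaluated at the empty network, bounds the variance of this sum \emph{for every outcome}. There is therefore no second concentration problem to solve. We finish with the classical Golden--Thompson inequality, which is the only result we quote beyond elementary linear algebra and probability. The whole proof is contained in Appendices~\ref{app:decomp}--\ref{app:main}.

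Our second contribution is that the shorter argument proves more. The bound for the unweighted model involves only the degrees of that model, so the comparability assumption can be dropped. Under the hypotheses of \cite{xp}, the constants improve by a factor of $2$ in the weighted case and $4M$ in the unweighted case, where $M$ is the largest subgraph size.

The closest work is \cite{xp}, which contains the only earlier proof of the unweighted bound that we know of. Two of its observations reappear here: the effect of one subgraph is dominated entry-wise by its adjacency matrix, and the variance can be estimated by row sums. Our telescoping sum is the Doob martingale of the adjacency matrix. Our use of the Golden--Thompson inequality is due to Oliveira \cite[Lemma~2]{oliveira2010}, who refined the method of Ahlswede and Winter \cite{aw} for Rademacher and Gaussian series; we run his argument conditionally, with Bernoulli coefficients. The tail bound it yields is a special case of the matrix Freedman inequality \cite{oliveira2009,tropp2011}, and we claim no novelty for that step. The principle that diminishing returns let the mean control the variance is known for scalar submodular functions \cite{blm,cvz,vondrak}. What we add is its entry-wise use in Lemma~\ref{lem:decomp}, which reduces the unweighted SUGM to the same computation as the weighted one. Finally, \cite{pmc} uses net arguments to bound triangle count matrices in a related model of superimposed links and triangles, in terms of the largest generating probabilities.

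\subsection{Article Structure}

Section~\ref{sec:models} recalls the two models. Section~\ref{sec:theory} states the main theorem, deduces the bounds of \cite{xp} and presents the two lemmas on which the proof rests. Section~\ref{sec:centrality} treats centrality measures and Section~\ref{sec:discussion} concludes. Notation is collected in Appendix~\ref{app:notation}, and the proofs are in Appendix~\ref{app:proofs}.

\section{The Two Subgraph Generated Models}\label{sec:models}

We follow the setting of \cite{cj,xp}. Let $T$ be a finite set of subgraph types. Type $t$ is a simple undirected graph with $m_t\le n$ nodes and at least one link, and $M:=\max_{t\in T}m_t\ge2$. For each ordered list $L$ of $m_t$ distinct nodes out of $n$, the copy of type $t$ placed on $L$ is sampled with probability $p(t,L)\in[0,1]$, independently of all other copies.

Enumerate the pairs $(t,L)$ in any order as $k=1,\dots,K$. Let $G_k\in\{0,1\}^{n\times n}$ be the adjacency matrix of the $k$-th copy, $p_k$ its probability, and $x_k\in\{0,1\}$ the indicator that it is sampled. Thus the $x_k$ are independent, $\Exp{x_k}=p_k$, and each row of $G_k$ sums to at most $M-1$.

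\begin{itemize}
\item \textbf{Weighted model (wSUGM).} The adjacency matrix is
\[
A_w:=\sum_{k=1}^K x_kG_k .
\]
\item \textbf{Unweighted model (uSUGM).} The adjacency matrix has entries $\min\{(A_w)_{ij},1\}$, that is,
\begin{equation}\label{eq:product}
(A_u)_{ij}:=1-\prod_{k:\,(G_k)_{ij}=1}(1-x_k).
\end{equation}
\end{itemize}

The maximum expected degrees are $\Delta_w:=\norm{\Exp{A_w}}_\infty$ and $\Delta_u:=\norm{\Exp{A_u}}_\infty$. They satisfy $\Delta_u\le\Delta_w$.

\section{Convergence Theory}\label{sec:theory}

Throughout, $\epsilon\in(0,1)$ and $\ell:=\ln(2n/\epsilon)$.

\subsection{The Weighted and Unweighted Models}

A single statement covers both models, and it holds for every $n$.

\begin{theorem}\label{thm:main}
Let $A$ be either $A_w$ or $A_u$, and let $\Delta:=\norm{\Exp{A}}_\infty$. For each fixed $s\in(0,3/2]$, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:general}
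\norm{A-\Exp{A}}_2\le s\Delta+\frac{(M-1)\ell}{s}.
\end{equation}
In particular, for each fixed $D\ge\max\{\Delta,\frac49\ell\}$, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:main}
\norm{A-\Exp{A}}_2\le M\sqrt{D\ell}.
\end{equation}
\end{theorem}

The bounds of \cite{xp} correspond to two choices of $D$. We label the assumptions as they are labeled there.

\begin{corollary}\label{cor:weighted}
Suppose that
\begin{equation}\label{A1}
\Delta_w>\tfrac49\ell. \tag{A1}
\end{equation}
Then $\norm{A_w-\Exp{A_w}}_2\le M\sqrt{\Delta_w\ell}$ with probability at least $1-\epsilon$.
\end{corollary}

This is \eqref{eq:main} with $D=\Delta_w$. It implies \cite[Prop.~3.1]{xp}, where the factor $M$ is $2M$, and \cite[Cor.~3.9]{xp}, where it is $4M^2$ and $\Delta_w>16\ell$ is assumed.

\begin{corollary}\label{cor:unweighted}
Suppose that, for some $\mu>0$,
\begin{align}
\Delta_w/\Delta_u&\le\mu, \tag{A2}\label{A2}\\
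\Delta_u&>16\ell/\mu. \tag{A3}\label{A3}
\end{align}
Then $\norm{A_u-\Exp{A_u}}_2\le M\sqrt{\mu\Delta_u\ell}$ with probability at least $1-\epsilon$.
\end{corollary}

This is \eqref{eq:main} with $D=\mu\Delta_u$, which is admissible because \eqref{A2} gives $D\ge\Delta_w\ge\Delta_u$ and \eqref{A3} gives $D>16\ell$. It implies \cite[Prop.~3.5]{xp}, where the factor $M$ is $4M^2$.

Whenever $\Delta_u\ge\frac49\ell$, we may instead take $D=\Delta_u$ and ignore \eqref{A2}. This matters when subgraphs overlap heavily in part of the network. For example, sample all links with probability $n^{-1/2}$, and sample the triangles inside one group of $\lceil\sqrt n\,\rceil$ nodes with probability $1/2$. Then $\Delta_w\in\Theta(n)$ and $\Delta_u\in\Theta(\sqrt n)$, so no constant $\mu$ satisfies \eqref{A2}. For fixed $\epsilon$, Theorem~\ref{thm:main} still bounds the deviation by $O(n^{1/4}\sqrt{\ln n})$, which is negligible compared with $\Delta_u$.

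\subsection{Setup for the Golden--Thompson Inequality}

The proof of Theorem~\ref{thm:main} has two ingredients. The first shows that the unweighted matrix has the same form as the weighted one, provided that the coefficient of $x_k$ may depend on the earlier indicators. We write $\lee$ for entry-wise comparison.

\begin{lemma}\label{lem:decomp}
Let $A$ be either $A_w$ or $A_u$. There are symmetric matrices $C_1,\dots,C_K$, with $C_k$ a function of $x_1,\dots,x_{k-1}$, such that for every $x\in\{0,1\}^K$,
\begin{gather}
A-\Exp{A}=\sum_{k=1}^K(x_k-p_k)C_k, \label{eq:decomp}\\
0\lee C_k\lee G_k,\qquad \sum_{k=1}^Kp_kC_k\lee\Exp{A}. \label{eq:dominate}
\end{gather}
\end{lemma}

The second ingredient controls sums of the form \eqref{eq:decomp}. It is derived from the following deterministic fact.

\begin{theorem}[Golden--Thompson \cite{golden,thompson}]\label{thm:gt}
For real symmetric $n\times n$ matrices $H$ and $X$,
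\[
\Tr e^{H+X}\le\Tr\left(e^He^X\right).
\]
\end{theorem}

\begin{lemma}\label{lem:trace}
Let $B_1,\dots,B_K$ be symmetric $n\times n$ matrices, with $B_k$ a function of $x_1,\dots,x_{k-1}$ and $\norm{B_k}_2\le3/2$. Then
\[
\Exp{\Tr\exp\left(\sum_{k=1}^K\left((x_k-p_k)B_k-p_kB_k^2\right)\right)}\le n .
\]
\end{lemma}

Taking row sums in \eqref{eq:dominate} bounds the norm of $\sum_kp_kC_k^2$ by $(M-1)\Delta$. Theorem~\ref{thm:main} then follows from Lemma~\ref{lem:trace}, with $B_k$ a multiple of $C_k$, and Markov's inequality; see Appendix~\ref{app:main}.

\subsection{Sufficient Conditions on the Generating Probabilities}

Now fix $T$ and $\epsilon$ and let $n$ grow. By \eqref{eq:main}, the relative error $\norm{A-\Exp{A}}_2/\Delta$ vanishes as soon as $\Delta/\ln n\to\infty$. This is the case under the conditions used in \cite{xp}, which require, for each type $t$ and with constants independent of $n$,
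\begin{equation}\label{A5}
\begin{gathered}
p(t,L)\in\{0\}\cup[a_tn^{-h_t},\,b_tn^{-h_t}]\ \text{ for all }L,\\
0<a_t<b_t,\qquad m_t-2<h_t<m_t-1,
\end{gathered}\tag{A5}
\end{equation}
\begin{equation}\label{A6}
\begin{gathered}
p(t,L)>0\text{ for at least a fraction }\xi_t>0\\
\text{of the lists }L\text{ of length }m_t.
\end{gathered}\tag{A6}
\end{equation}
In \cite{xp}, \eqref{A6} has a second part, concerning each pair of nodes, which we do not need.

\begin{lemma}\label{lem:degree}
Under \eqref{A5} and \eqref{A6}, we have $\Delta_w\le2\Delta_u$ for all large $n$, and $\Delta_u,\Delta_w\in\Omega(n^\gamma)$ for some $\gamma>0$.
\end{lemma}

In particular, \eqref{A1}, \eqref{A2} and \eqref{A3} then hold for large $n$, with $\mu=2$.

\section{Application to Graph Centrality Measures}\label{sec:centrality}

For completeness, we also derive the application given in \cite[Cor.~4.1]{xp}. For a symmetric matrix $P$ with nonnegative entries, consider the following measures.

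\begin{itemize}
\item \textbf{Degree centrality:} $c^d(P):=P\one$.
\item \textbf{Eigenvector centrality:} $c^e(P):=\sqrt n\,v$, where $v$ is a nonnegative unit eigenvector for $\lambda_1(P)$. It is unique if the graph of $P$ is connected; otherwise any choice may be made.
\item \textbf{Katz centrality:} $c^k_\alpha(P):=(I-\alpha P)^{-1}\one$, for $\alpha>0$ with $\alpha\lambda_1(P)<1$.
\end{itemize}

Let $\bar A:=A/\Delta$, and assume that for some constants $\lambda^*$ and $\kappa>0$,
\begin{equation}\label{A7}
\begin{gathered}
\lambda_1(\Exp{\bar A})\to\lambda^*\ \text{ as }n\to\infty,\\
\lambda_1(\Exp{\bar A})-\lambda_2(\Exp{\bar A})\ge\kappa .
\end{gathered}\tag{A7}
\end{equation}

\begin{corollary}\label{cor:centrality}
Fix $T$ and $\epsilon$, and let $A$ be either $A_w$ or $A_u$. Suppose that \eqref{A7} holds and that $\Delta/\ln n\to\infty$, as is the case under \eqref{A5} and \eqref{A6}. Let $c$ be $c^d$, $c^e$, or $c^k_\alpha$ with fixed $\alpha>0$ and $\alpha\lambda^*<1$. There is a constant $C$ such that, for each large $n$, with probability at least $1-\epsilon$,
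\[
\frac1n\norm{c(\bar A)-c(\Exp{\bar A})}_1\le C\sqrt{\ell/\Delta},
\]
and the right-hand side tends to zero.
\end{corollary}

\section{Discussion and Future Work}\label{sec:discussion}

Merging repeated links makes the adjacency matrix nonlinear in the subgraph indicators, but it can only reduce the effect of each subgraph. Lemma~\ref{lem:decomp} turns this into a bound that holds for every outcome, after which the two models are handled by one computation. We have not tried to remove the factor $\sqrt{\ln n}$. It is absent from the bound for weighted triangles in \cite[Thm.~1]{pmc}, which is stated in terms of the largest generating probability. It would be interesting to know whether an equally short argument removes it for the unweighted model when the degrees are large.

\appendices

\section{Notation}\label{app:notation}

We write $\one$ for the all-ones vector. For a matrix, $\norm{\cdot}_2$ is the spectral norm and $\norm{\cdot}_\infty$ is the largest absolute row sum. The eigenvalues of a symmetric matrix $X$ are $\lambda_1(X)\ge\dots\ge\lambda_n(X)$. None exceeds $\norm{X}_\infty$ in absolute value, so $\norm{X}_2\le\norm{X}_\infty$. We write $X\preceq Y$ if $Y-X$ is positive semidefinite, and $X\lee Y$ if $Y-X$ has nonnegative entries. The symbols $O$, $\Omega$ and $\Theta$ refer to $n\to\infty$.

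\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:decomp}}\label{app:decomp}

\begin{proof}
For $A=A_w$, take $C_k=G_k$.

For $A=A_u$, fix an entry $(i,j)$ and let $S:=\{k:(G_k)_{ij}=1\}$. Set $(C_k)_{ij}:=0$ for $k\notin S$, and
\[
(C_k)_{ij}:=\prod_{r\in S,\,r<k}(1-x_r)\prod_{r\in S,\,r>k}(1-p_r)
\]
for $k\in S$. Then $C_k$ is symmetric, depends only on $x_1,\dots,x_{k-1}$, and satisfies $0\lee C_k\lee G_k$. By \eqref{eq:product} and independence,
\begin{align*}
(A-\Exp{A})_{ij}&=\prod_{r\in S}(1-p_r)-\prod_{r\in S}(1-x_r)\\
&=\sum_{k\in S}(x_k-p_k)(C_k)_{ij},
\end{align*}
where the second line is obtained by replacing the factors $1-p_k$ with $1-x_k$ one at a time, in increasing order of $k$. This proves \eqref{eq:decomp} for every $x\in\{0,1\}^K$.

At $x=0$ we have $A=0$, so \eqref{eq:decomp} reads $\sum_kp_kC_k(0)=\Exp{A}$. Since $C_k(x)\lee C_k(0)$ for every $x$, the last inequality in \eqref{eq:dominate} follows.
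\end{proof}

\subsection{Proof of Lemma \ref{lem:trace}}\label{app:trace}

\begin{proof}
We adapt the argument of \cite[Lemma~2]{oliveira2010}. For real $y$ with $|y|\le3/2$, the bound $(r+2)!\ge2\cdot3^r$ gives $e^y-1-y\le\frac{y^2}{2}\sum_{r\ge0}(|y|/3)^r\le y^2$. Hence
\begin{equation}\label{eq:scalar}
\begin{aligned}
\Exp{e^{(x_k-p_k)y}}&=e^{-p_ky}\left(1+p_k(e^y-1)\right)\\
&\le e^{p_k(e^y-1-y)}\le e^{p_ky^2}.
\end{aligned}
\end{equation}

Let $X_k:=(x_k-p_k)B_k-p_kB_k^2$ and $H_k:=X_1+\dots+X_k$, with $H_0:=0$. Let $\mathbb{E}_k$ denote expectation over $x_k$ with $x_1,\dots,x_{k-1}$ fixed, so that $B_k$ and $H_{k-1}$ are fixed too. An orthonormal eigenbasis of $B_k$ diagonalizes $X_k$ for both values of $x_k$. Applying \eqref{eq:scalar} to each eigenvalue $y$ of $B_k$ therefore gives $\Ek{e^{X_k}}\preceq I$. By Theorem~\ref{thm:gt}, and because $e^{H_{k-1}}\succeq0$,
\[
\Ek{\Tr e^{H_k}}\le\Tr\left(e^{H_{k-1}}\Ek{e^{X_k}}\right)\le\Tr e^{H_{k-1}}.
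\]
Taking expectations and iterating, we obtain $\Exp{\Tr e^{H_K}}\le\Tr I=n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Let $d:=M-1$, $Z:=A-\Exp{A}$ and $V:=\sum_kp_kC_k^2$, with $C_k$ as in Lemma~\ref{lem:decomp}. By \eqref{eq:dominate}, $C_k\one\lee G_k\one\lee d\one$, and so
\[
V\one\lee d\sum_kp_kC_k\one\lee d\,\Exp{A}\one\lee d\Delta\one .
\]
The matrices $C_k$ and $V$ are symmetric with nonnegative entries. Hence $\norm{C_k}_2\le d$ and $\norm{V}_2\le d\Delta$ for every outcome.

Set $\theta:=s/d$. For either choice of sign, Lemma~\ref{lem:trace} applies to $B_k=\pm\theta C_k$, and by \eqref{eq:decomp} the matrix in its exponent is $\pm\theta Z-\theta^2V$. Since $e^{\lambda_1(X)}\le\Tr e^X$ for symmetric $X$, Markov's inequality gives
\[
\Prob{\lambda_1(\pm\theta Z-\theta^2V)>\ell}\le ne^{-\ell}=\epsilon/2 .
\]
Thus, with probability at least $1-\epsilon$, for both signs,
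\[
\pm\theta Z\preceq\theta^2V+\ell I\preceq(\theta^2d\Delta+\ell)I .
\]
Dividing by $\theta$ proves \eqref{eq:general}. For \eqref{eq:main}, take $s=\sqrt{\ell/D}\le3/2$. Then $s\Delta+d\ell/s\le(1+d)\sqrt{D\ell}=M\sqrt{D\ell}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:degree}}

\begin{proof}
Let $w_{ij}:=\Exp{(A_w)_{ij}}$. Two distinct nodes lie together in at most $m_t^2n^{m_t-2}$ lists of length $m_t$. By \eqref{A5}, for large $n$ and all $i,j$,
\[
w_{ij}\le\sum_{t\in T}m_t^2b_tn^{m_t-2-h_t}\le1 .
\]
By \eqref{eq:product}, $\Exp{(A_u)_{ij}}\ge1-e^{-w_{ij}}\ge w_{ij}/2$, and so $\Delta_u\ge\Delta_w/2$. Next, fix any type $t$. Each of its copies has a link, so \eqref{A5} and \eqref{A6} give
\[
n\Delta_w\ge\sum_{i,j}w_{ij}\ge\xi_t\binom{n}{m_t}a_tn^{-h_t}.
\]
The claim follows with $\gamma=m_t-1-h_t>0$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:centrality}}

\begin{proof}
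As in \cite{xp}, we combine the norm bound with standard perturbation estimates. Let $P:=\Exp{\bar A}$ and $\rho:=M\sqrt{\ell/\Delta}$, so that $\rho\to0$. For large $n$ we may take $D=\Delta$ in \eqref{eq:main}, and then $\norm{\bar A-P}_2\le\rho$ with probability at least $1-\epsilon$. We work on this event, on which also $|\lambda_1(\bar A)-\lambda_1(P)|\le\rho$. By the Cauchy--Schwarz inequality, it suffices to bound $\eta:=\norm{c(\bar A)-c(P)}_2/\sqrt n$ by a constant multiple of $\rho$.

\begin{enumerate}
\item \emph{Degree centrality.} Since $\norm{\one}_2=\sqrt n$, we have $\eta\le\rho$.

\item \emph{Eigenvector centrality.} We use the argument of Davis and Kahan \cite{dk}. Let $v$ and $u$ be the chosen unit eigenvectors of $\bar A$ and $P$, and let $\beta:=u^{\top}v\in[0,1]$. The vector
\[
(\lambda_1(P)I-P)v=(\lambda_1(P)-\lambda_1(\bar A))v+(\bar A-P)v
\]
has norm at most $2\rho$. Expanding $v$ in an eigenbasis of $P$ and using \eqref{A7} shows that its norm is at least $\kappa\sqrt{1-\beta^2}$. Hence
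\[
\eta^2=2(1-\beta)\le2(1-\beta^2)\le8\rho^2/\kappa^2 .
\]

\item \emph{Katz centrality.} Let $\delta:=(1-\alpha\lambda^*)/2>0$. For large $n$, \eqref{A7} gives $\alpha(\lambda_1(P)+\rho)\le1-\delta$. Thus $R:=(I-\alpha\bar A)^{-1}$ and $R':=(I-\alpha P)^{-1}$ exist and have norm at most $1/\delta$. Since $R-R'=\alpha R(\bar A-P)R'$, we obtain $\eta\le\alpha\rho/\delta^2$. \qedhere
\end{enumerate}
\end{proof}

\begin{thebibliography}{99}

\bibitem{oliveira2009}
R.~I. Oliveira, ``Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges,'' arXiv:0911.0600, 2009.

\bibitem{chung2011}
F.~Chung and M.~Radcliffe, ``On the spectra of general random graphs,'' \emph{Electron. J. Combin.}, vol.~18, no.~1, P215, 2011.

\bibitem{cj}
A.~G. Chandrasekhar and M.~O. Jackson, ``A network formation model based on subgraphs,'' arXiv:1611.07658, 2016.

\bibitem{xp}
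X.~Xu and F.~Parise, ``On the asymptotic convergence of subgraph generated models,'' arXiv:2408.04541, 2024.

\bibitem{pmt}
D.~Paulin, L.~Mackey, and J.~A. Tropp, ``Efron--Stein inequalities for random matrices,'' \emph{Ann. Probab.}, vol.~44, no.~5, pp. 3431--3473, 2016.

\bibitem{tropp2012}
J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, no.~4, pp. 389--434, 2012.

\bibitem{oliveira2010}
R.~I. Oliveira, ``Sums of random Hermitian matrices and an inequality by Rudelson,'' \emph{Electron. Commun. Probab.}, vol.~15, pp. 203--212, 2010, arXiv:1004.3821.

\bibitem{aw}
R.~Ahlswede and A.~Winter, ``Strong converse for identification via quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~3, pp. 569--579, 2002.

\bibitem{tropp2011}
J.~A. Tropp, ``Freedman's inequality for matrix martingales,'' \emph{Electron. Commun. Probab.}, vol.~16, pp. 262--270, 2011.

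\bibitem{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart, ``A sharp concentration inequality with applications,'' \emph{Random Structures Algorithms}, vol.~16, pp. 277--292, 2000.

\bibitem{cvz}
C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen, ``Dependent randomized rounding for matroid polytopes and applications,'' arXiv:0909.4348, 2009.

\bibitem{vondrak}
J.~Vondr\'ak, ``A note on concentration of submodular functions,'' arXiv:1005.2791, 2010.

\bibitem{pmc}
S.~Paul, O.~Milenkovic, and Y.~Chen, ``Higher-order spectral clustering under superimposed stochastic block models,'' arXiv:1812.06515, 2018.

\bibitem{golden}
S.~Golden, ``Lower bounds for the Helmholtz function,'' \emph{Phys. Rev.}, vol.~137, pp. B1127--B1128, 1965.

\bibitem{thompson}
C.~J. Thompson, ``Inequality with applications in statistical mechanics,'' \emph{J. Math. Phys.}, vol.~6, pp. 1812--1813, 1965.

\bibitem{dk}
C.~Davis and W.~M. Kahan, ``The rotation of eigenvectors by a perturbation. III,'' \emph{SIAM J. Numer. Anal.}, vol.~7, no.~1, pp. 1--46, 1970.

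\end{thebibliography}

\end{document}
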